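# Convex Learning of a Treatment Cutoff: One Bisection Step per Parameter at the Population Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates a treatment rule by minimizing a convex surrogate, and it is Fisher consistent when the decision function is unrestricted. We determine how close to Fisher consistency a convex method with $k$ parameters can come. We consider balanced two-arm trials with one uniform covariate, Lipschitz mean outcomes and a monotone treatment contrast, and we judge a method by its population minimizers. For every nonnegative convex loss with finite, coercive expectation, and every map from minimizers to rules, the worst-case regret is at least $2^{-68k}$. The weighted hinge loss, with $k$ specially constructed features and an offset, has regret at most $4^{-k}$. When the contrast has slope at least $s$, the best worst-case misclassification rate tends to exactly $2^{-k-1}$ as $s\downarrow0$, which is the error of $k$ bisection steps. The lower bounds follow from a general theorem: near a reference distribution, and up to a small change of the distribution, a $k$-dimensional convex minimizer can be reproduced from $k$ adaptive linear measurements. The same regret bounds hold for choosing a dose under a smooth concave dose–response curve.

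**Keywords:** Individualized Treatment Rule; Convex Surrogate; Fisher Consistency; Hinge Loss; Lower Bound; Dose Finding

## 1. INTRODUCTION

Many treatment decisions rest on a cutoff. The advantage of one therapy over another grows with a biomarker, and a trial is run to find where the preference changes. Maximizing the expected outcome over cutoffs is a problem in one parameter, but its sample version is not convex. Zhao, Zeng, Rush & Kosorok (2012) proposed outcome weighted learning (OWL), which substitutes a weighted hinge loss. They proved Fisher consistency over all measurable decision functions and bounded the regret by the excess hinge risk. They also fitted finite-dimensional rules, to which that Fisher consistency does not extend. Among the improvements they suggested were other surrogates and a version for continuous doses.

Convex margin losses can select poor classifiers from a linear class (Long & Servedio 2010; Ben-David et al. 2012). For constrained treatment rules, Kitagawa, Sakaguchi & Tetenov (2021) show that the hinge loss is consistent over the infinite-dimensional class of bounded monotone functions, while it can fail over linear monotone functions. Recent rate theory for OWL also works with infinite-dimensional spaces (Wang 2026). These results leave open what the best choice of loss and features can achieve with $k$ parameters.

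The standard lower bound for general convex losses uses the fact that a minimizer is shared by all distributions satisfying $k$ linear equations (Ramaswamy & Agarwal 2016; Finocchiaro, Frongillo & Waggoner 2021; see Zhang 2026 for a recent application). Counting equations gives no positive bound on the regret of a cutoff. A single equation, saying that a local average of the treatment contrast is zero, already confines the cutoff to an arbitrarily short interval. Another approach simulates convex minimization by statistical queries. Feldman, Guzmán & Vempala (2015) minimize a bounded loss to accuracy $\epsilon$ with $O(k^2\log(1/\epsilon))$ queries. The resulting bounds depend on the accuracy required, and a rule may depend on arbitrarily fine features of the criterion.

In this paper, we remove that dependence. Near a reference distribution, $k$ adaptive linear measurements suffice to produce an exact minimizer for a slightly perturbed distribution. The loss must be nonnegative and convex with finite, coercive expectation, but it need not be bounded, smooth or well conditioned. We apply this to trials with one uniform covariate and a monotone Lipschitz contrast, and obtain a lower bound exponential in $k$ on the worst-case population regret. We then construct features for which the hinge criterion of OWL carries out bisection. Together these results give the order of the logarithm of the best regret, and the exact best misclassification rate in the limit of weak contrasts. To our knowledge, both the lower bound and the construction are new.

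Section 2 describes the trials and methods. Section 3 gives the results, including versions for doses and for several covariates. Section 4 discusses their limits, and the longer proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Cutoff Rules

An observation is $Z=(X,A,R)$. The covariate $X$ is uniform on $[-1,1]$, the treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$, and the outcome $R$ lies in $[0,1]$. Write
$$\mu_a(x)=E(R\mid X=x,A=a)=m(x)+a\tau(x).$$
Let $\mathcal P$ be the class of trials satisfying:

**(C1)** $m$ and $\tau$ are 1-Lipschitz, and $1/4\le\mu_a\le3/4$.

**(C2)** $\tau$ is nondecreasing, and $\tau(-1)\le0\le\tau(1)$.

For $0<s\le1/4$, let $\mathcal P_s$ be the subclass with $\tau'\ge s$ almost everywhere. In every trial of $\mathcal P$, the linear rule $\operatorname{sign}(x-t)$ is optimal when $t$ is a zero of $\tau$. A measurable rule $\mathcal D:[-1,1]\to\{-1,1\}$ has regret (loss of expected outcome) and misclassification rate
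$$\operatorname{Reg}_P(\mathcal D)=\int_{-1}^1|\tau(x)|\,I\{\mathcal D(x)\tau(x)<0\}\,dx,\qquad \operatorname{Err}_P(\mathcal D)=P\{\mathcal D(X)\tau(X)<0\}.$$

### 2.2 Convex Methods

Let $P_0$ be the null trial, in which $R$ is Bernoulli$(1/2)$ and independent of $(X,A)$. A *convex method with $k$ parameters* has two parts.

1. A loss $L(u,z)\ge0$, measurable in $z$ and convex in $u\in\mathbb R^k$. We require $E_{P_0}L(u,Z)$ to be finite and coercive, meaning that it tends to infinity as $|u|\to\infty$.
2. An arbitrary map $u\mapsto\mathcal D_u$ from parameters to rules.

A *population minimizer* under $P$ is a minimizer of $E_PL(u,Z)$. A fixed convex penalty can be included in $L$. With a ridge penalty, coercivity and uniqueness of the minimizer are automatic.

The definition covers OWL with a finite-rank kernel and any nonnegative convex surrogate meeting these conditions. It also covers least squares and lasso regression followed by comparison of the fitted arms. The population criterion of hinge OWL is
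$$\mathcal R_\varphi(f)=E[2R\{1-Af(X)\}^+]=\frac12\int_{-1}^1H(x,f(x))\,dx,$$
where
$$H(x,v)=\mu_1(x)(1-v)^++\mu_{-1}(x)(1+v)^+.\tag{2.1}$$
Its infimum over measurable $f$ is denoted by $\mathcal R_\varphi^*$.

### 2.3 Bisection

For $u\in Q=[-1,1]^k$, define
$$t_0=0,\qquad t_j=t_j(u)=t_{j-1}-2^{-j}u_j .$$
Call $u$ *$\delta$-accurate* for $\tau$ if
$$u_j\tau(t_{j-1})\ge|\tau(t_{j-1})|-\delta,\qquad j=1,\dots,k.\tag{2.2}$$

If $u$ is 0-accurate, each interval $[t_j-2^{-j},t_j+2^{-j}]$ contains a zero of $\tau$. Indeed, step $j$ keeps the correct half of the previous interval when $\tau(t_{j-1})\ne0$. Otherwise, the new interval contains the zero $t_{j-1}$.

The rule $\operatorname{sign}(x-t_k)$ then has regret at most $4^{-k}/2$ and misclassification rate at most $2^{-k-1}$. We show that a single convex criterion can come arbitrarily close to enforcing all $k$ of these sequential choices.

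## 3. THEORETICAL RESULTS

### 3.1 Notation

Throughout, $k\ge1$. Define
$$\operatorname{Reg}^*(k)=\inf\ \sup_{P\in\mathcal P}\ \sup_u\operatorname{Reg}_P(\mathcal D_u),\qquad
\operatorname{Err}^*(k,s)=\inf\ \sup_{P\in\mathcal P_s}\ \sup_u\operatorname{Err}_P(\mathcal D_u).$$
The infima run over convex methods with $k$ parameters, and $u$ runs over population minimizers under $P$.

A *measurement* of an unknown function is the exact value of a linear functional that is continuous in the supremum norm. A *procedure* chooses each measurement, and finally its output, as a deterministic function of the earlier answers.

### 3.2 Convex Minimization as Adaptive Measurement

The first result is not specific to trials. Let $\nu$ be a probability measure. Let $L(u,z)\ge0$ be measurable in $z$ and convex in $u\in\mathbb R^k$, with $\int L(u,z)\,d\nu$ finite and coercive. Let $\mathcal E$ be a normed space of bounded measurable functions such that $\|\theta\|_\infty\le\|\theta\|$ and the closed unit ball is compact in the supremum norm. Put
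$$F_\theta(u)=\int\{1+\theta(z)\}L(u,z)\,d\nu(z).$$

**Theorem 3.1.** *Let $N>k$ be an integer, let $0<\gamma\le1$, and suppose*
$$0<\varepsilon\le\frac1{14}\Big(\frac{\gamma}{48N^3}\Big)^{N/(N-k)}.\tag{3.1}$$
*There is a procedure that, for every $\theta\in\mathcal E$ with $\|\theta\|\le\varepsilon$, makes at most $N-1$ measurements of $\theta$ and returns an exact minimizer of $F_{\theta'}$ for some $\theta'\in\mathcal E$ with $\|\theta'-\theta\|\le\gamma\varepsilon$.*

With $N=k+1$ there is one measurement per parameter. With $N=2k$ we may take $\varepsilon=2^{-21}\gamma^2k^{-6}$. Neither the number of measurements nor the radius depends on $L$ or $\mathcal E$.

To prove the theorem, we represent each minimizer by the linear functional that its loss defines on $\mathcal E$. Convexity makes the set of these functionals nearly $k$-dimensional around each of its points, at all scales at once. The procedure measures chords of this set, from the largest scale downward. A determinant bound shows that it runs out of new directions.

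### 3.3 Lower Bounds for All Convex Methods

**Theorem 3.2.** *(a) For every convex method with $k$ parameters, there are $P\in\mathcal P$ and a population minimizer $u$ with*
$$\operatorname{Reg}_P(\mathcal D_u)\ge2^{-68k}.$$
*(b) For every $\eta>0$ there is $s=s(k,\eta)>0$ such that, for every convex method with $k$ parameters, there are $P\in\mathcal P_s$ and a population minimizer $u$ with*
$$\operatorname{Err}_P(\mathcal D_u)\ge2^{-k-1}-\eta .$$
*In both parts, $P$ can be taken to have a binary outcome, $m\equiv1/2$ and strictly increasing $\tau$.*

The weighted 0–1 loss over cutoffs has one parameter and zero population regret, so this regret is the cost of convexity. With $k$ fixed, no sequence of convex losses, features and decoding maps can drive it to zero.

The proof combines Theorem 3.1 with a lower bound for locating a zero. Sikorski (1982) proved that bisection is optimal among procedures using adaptive linear information, for smooth functions with one simple zero. We prove a quantitative version for increasing functions, with enough control of the slopes to withstand the perturbation in Theorem 3.1.

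### 3.4 Attainment by the Hinge Loss

**Theorem 3.3.** *Let $0<s\le1/4$ and $\eta>0$. There are $b>0$ and a continuous map $\Phi:[-1,1]\to\mathbb R^{k+1}$, with linearly independent coordinates, that have the following property. Write $f_w=\langle w,\Phi\rangle$. If $P\in\mathcal P$ and $\mathcal R_\varphi(f_w)\le\inf_{w'}\mathcal R_\varphi(f_{w'})+b$, then*
$$\operatorname{Reg}_P(\operatorname{sign}f_w)\le4^{-k}.$$
*If also $P\in\mathcal P_s$, then $\operatorname{Err}_P(\operatorname{sign}f_w)\le2^{-k-1}+\eta$. The same holds when the first coordinates of $w$ and $w'$ are fixed at 1.*

This applies to the original OWL estimator with kernel $\langle\Phi(x),\Phi(x')\rangle$. If its penalty satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$, its hinge risk converges in probability to the infimum over the kernel space (Zhao et al. 2012, Theorem 3.3). For each $P\in\mathcal P$, its regret is therefore at most $4^{-k}$ with probability tending to one.

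Fixing the first coordinate gives a convex method with $k$ parameters. Theorems 3.2 and 3.3 thus yield our main conclusion.

**Corollary 3.4.** *For every $k\ge1$,*
$$2^{-68k}\le\operatorname{Reg}^*(k)\le4^{-k},\qquad\lim_{s\downarrow0}\operatorname{Err}^*(k,s)=2^{-k-1}.$$

### 3.5 Comparison with the Excess Hinge Risk

Zhao et al. (2012) obtain their rates from the inequality $\operatorname{Reg}_P(\operatorname{sign}f)\le\mathcal R_\varphi(f)-\mathcal R^*_\varphi$. That inequality cannot give exponential accuracy over $\mathcal P$ for any choice of features.

**Proposition 3.5.** *For every linear space $\mathcal H$ of measurable functions with dimension at most $k$, some $P\in\mathcal P$ satisfies*
$$\inf_{f\in\mathcal H}\mathcal R_\varphi(f)-\mathcal R_\varphi^*\ge\frac1{32(k+1)^2}.$$

*Proof.* Put $h=2/(k+1)$ and $x_i=-1+ih$ for $0\le i\le k+1$. Let $J_i$ be the middle half of $[x_{i-1},x_i]$, and let $J=\bigcup_iJ_i$. Consider the trials with $m=1/2$ and $\tau(x)=(x-x_i)/8$. In each of them $|\tau|\ge h/32$ on $J$, and (2.1) gives
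$$H(x,v)-\min_{v'}H(x,v')\ge|\tau(x)|\,|v-\operatorname{sign}\tau(x)|.$$

If the claim fails, each trial has some $f_i\in\mathcal H$ with excess hinge risk below $h^2/128$. Hence $\int_J|f_i-\operatorname{sign}(x-x_i)|\,dx<h/2$. The $k+1$ functions $g_i=(f_{i-1}-f_i)/2$ then satisfy $\int_J|g_i-I_{J_i}|\,dx<h/2$.

Form the matrix whose $(l,i)$ entry is the average of $g_i$ over $J_l$. Each column is at $\ell_1$ distance less than 1 from the corresponding column of the identity. The matrix is therefore invertible, contradicting $\dim\mathcal H\le k$. ∎

### 3.6 Continuous Doses

Now let the dose $A$ be uniform on $[-1,1]$, with no covariates, and let $\mu(a)=E(R\mid A=a)$. Let $\mathcal Q$ be the class of trials in which $\mu$ is concave, $1/4\le\mu\le3/4$, $\mu'$ is 1-Lipschitz, and $\mu'(-1)\ge0\ge\mu'(1)$. Convex methods are defined as before, except that $u$ is mapped to a dose $t\in[-1,1]$. The regret is $\max\mu-\mu(t)$.

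**Theorem 3.6.** *Every convex method with $k$ parameters has worst-case population regret at least $2^{-68k}$ over $\mathcal Q$. Some such method, with a loss of the outcome weighted form $R\,\ell(u,A)$, has worst-case population regret at most $4^{-k}$.*

Thus a convex loss of a scalar dose prediction, such as that of support vector regression, cannot be tuned to have arbitrarily small worst-case regret. This supports the use of a nonconvex loss by Chen, Zeng & Kosorok (2016). Obstructions to recovering a mode exactly by loss minimization are due to Heinrich (2014) and Dearborn & Frongillo (2020). Theorem 3.6 quantifies approximate recovery by convex losses.

### 3.7 Several Covariates

Exponential accuracy need not extend to linear rules in higher dimensions. For this negative result, the equation-counting method of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) suffices.

**Proposition 3.7.** *Let $X$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$. Consider the two-arm trials that satisfy (C1) and have an optimal rule of the form $\operatorname{sign}(\langle\beta,x\rangle+\beta_0)$. Over these trials, every convex method with $k$ parameters has worst-case population regret at least $c_dk^{-(d+3)/(d-1)}$, where $c_d>0$ depends only on $d$.*

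## 4. DISCUSSION

For the cutoff problem studied here, a convex method needs of order $\log(1/\epsilon)$ parameters to guarantee population regret $\epsilon$. The hinge loss attains this order and also the exact limiting misclassification rate. By these two measures, no other convex surrogate improves on it once the features may be chosen freely.

The results concern population minimizers of one convex criterion. They do not cover sequences of fits or selection among fits by cross validation. The features in Theorem 3.3 use widely separated scales, and we claim no useful finite-sample rate for them. The trials in Theorem 3.2 have very weak treatment effects, and the constant 68 has not been optimized.

The exact exponential rate of $\operatorname{Reg}^*(k)$ remains open, as does the sharpness of Proposition 3.7. It would also be useful to know whether logarithmically many features can be combined with optimal sampling error.

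## APPENDIX A. PROOFS

We use two standard facts.

**(F1)** (Ioffe & Tikhomirov 1969.) Let $L(u,z)$ be convex in $u\in\mathbb R^k$ and integrable for every $u$ against a finite measure. Then $u$ minimizes the integral if and only if there is an integrable $g$, with $g(z)\in\partial_uL(u,z)$ almost everywhere, whose integral is zero.

**(F2)** (Sion 1958.) Let $G(v,\xi)$ be convex and continuous in $v\in\mathbb R^k$, and concave and continuous in $\xi$ on a compact convex set. Then $\inf_v\max_\xi G=\max_\xi\inf_vG$.

### Proof of Theorem 3.1

Define $y(u)\in\mathcal E^*$ by $\langle\xi,y(u)\rangle=\int\xi(z)L(u,z)\,d\nu$, so that $F_\theta(u)=F_0(u)+\langle\theta,y(u)\rangle$. For $\|\theta\|\le1/2$, the function $F_\theta$ is convex and $F_0/2\le F_\theta\le3F_0/2$. Its set of minimizers $\Gamma(\theta)$ is therefore nonempty. Put
$$S=\{y(u):u\in\Gamma(\theta),\ \|\theta\|\le2\varepsilon\}.$$
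This set is bounded, because $\|y(u)\|\le F_0(u)\le3F_0(0)$ for these $u$.

**Lemma A.1.** *For each $p\in S$ there is a subspace $V_p\subset\mathcal E^*$ of dimension at most $k$ such that $\operatorname{dist}(q-p,V_p)\le8\varepsilon\|q-p\|$ for all $q\in S$.*

*Proof.* Write $p=y(u)$ with $u\in\Gamma(\theta)$ and $\|\theta\|\le2\varepsilon$. By (F1), there is a subgradient selection $g$ at $u$ with $\int(1+\theta)g\,d\nu=0$. Let $V_p$ consist of the functionals $\xi\mapsto\int\xi\,\langle g,v\rangle\,d\nu$, $v\in\mathbb R^k$.

Write $q=y(u')$ with $u'\in\Gamma(\theta')$ and $\|\theta'\|\le2\varepsilon$. The function $B=L(u',\cdot)-L(u,\cdot)-\langle g,u'-u\rangle$ is nonnegative. Hence
$$\operatorname{dist}(q-p,V_p)\le\int B\,d\nu\le2\int(1+\theta)B\,d\nu=2\{F_\theta(u')-F_\theta(u)\}.$$
Since $F_{\theta'}(u')\le F_{\theta'}(u)$, the right side is at most $2\langle\theta-\theta',q-p\rangle\le8\varepsilon\|q-p\|$. ∎

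**Lemma A.2.** *Let $u\in\Gamma(\vartheta)$ with $\|\vartheta\|\le1/2$, and let $r>0$ and $\|\theta\|+r\le1/2$. There are $\theta'$ with $\|\theta'-\theta\|\le r$ and $u'\in\Gamma(\theta')$ such that $g=y(u')-y(u)$ satisfies*
$$r\|g\|\le\langle\vartheta-\theta,g\rangle .$$
*If $g=0$, then $u\in\Gamma(\theta')$.*

*Proof.* For $\|\xi\|\le r$, let $G(v,\xi)=F_{\theta+\xi}(v)-\langle\xi,y(u)\rangle$. The function
$$\max_\xi G(v,\xi)=F_\theta(v)+r\|y(v)-y(u)\|$$
is finite, convex and coercive, so it has a minimizer $u'$. By (F2), applied with the supremum norm on the ball, some $\xi^*$ satisfies
$$\inf_vG(v,\xi^*)=\max_\xi G(u',\xi)\ge G(u',\xi^*).$$
Thus $u'\in\Gamma(\theta')$ for $\theta'=\theta+\xi^*$.

Adding the inequalities $F_\theta(u')+r\|g\|\le F_\theta(u)$ and $F_\vartheta(u)\le F_\vartheta(u')$ gives the stated bound. If $g=0$, then $F_{\theta'}(u)-F_{\theta'}(u')=F_\vartheta(u)-F_\vartheta(u')\le0$. ∎

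*The procedure.* Set
$$\delta=\frac{\gamma\varepsilon}N,\qquad\kappa=\frac\gamma{2N},\qquad\kappa_j=\frac\kappa2\Big(1+\frac jN\Big).$$
At the start of stage $j$, the procedure holds:

- the span $W_j$ of the functionals already measured;
- an element $\theta_j$ of norm at most $\varepsilon$ that agrees with the unknown $\theta$ on $W_j$;
- a point $u_j\in\Gamma(\vartheta_j)$ with $\|\vartheta_j-\theta_j\|\le j\delta$, and $p_j=y(u_j)$.

Initially $W_0=\{0\}$ and $\theta_0=\vartheta_0=0$. We abort the run if an $N$th functional is selected, and show below that this never happens. Each completed stage will make at least one measurement. Every stage reached therefore has $j\le N-1$, so $p_j\in S$ and $\kappa/2\le\kappa_j\le\kappa$.

Call $q\in S$ *unexplained at stage $j$* if
$$q\ne p_j\quad\text{and}\quad\operatorname{dist}(q-p_j,W_j)\ge\kappa_j\|q-p_j\|.$$
Suppose that $\|\theta^*\|\le\varepsilon$ and that $\theta^*$ agrees with $\theta$ on $W_j$. Apply Lemma A.2 to $u_j$, $\vartheta_j$ and $\theta^*$, with $r=(j+1)\delta\le\gamma\varepsilon$. Then $y(u')\in S$, and
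$$\delta\|g\|\le\langle\theta_j-\theta^*,g\rangle\le2\varepsilon\operatorname{dist}(g,W_j).$$
Since $\delta/(2\varepsilon)=\kappa$, we conclude that
$$\text{either }g=0\text{ or }y(u')\text{ is unexplained at stage }j.\tag{A.1}$$

If no point is unexplained, return $u_j$. By (A.1) with $\theta^*=\theta$ and the last part of Lemma A.2, this output has the required property.

Otherwise, let $\rho_j\in(0,\infty)$ be the supremum of $\|q-p_j\|$ over unexplained $q$. Starting from $W=W_j$, repeat the following while possible: choose $q\in S$ with
$$\|q-p_j\|\le3N\rho_j,\qquad\operatorname{dist}(q-p_j,W)>\kappa\rho_j/8,\tag{A.2}$$
measure $\langle\theta,q-p_j\rangle$, and add $q-p_j$ to the span $W$. At least one measurement is made, because any unexplained $q$ with $\|q-p_j\|>\rho_j/2$ qualifies at the start.

Call the final span $W_{j+1}$, and choose $\theta_{j+1}$ of norm at most $\varepsilon$ that reproduces all the answers. Apply Lemma A.2 as above with $\theta^*=\theta_{j+1}$, and set $(\vartheta_{j+1},u_{j+1})=(\theta',u')$. By (A.1) and the stopping condition,
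$$\|p_{j+1}-p_j\|\le\rho_j,\qquad\operatorname{dist}(p_{j+1}-p_j,W_{j+1})\le\kappa\rho_j/8.\tag{A.3}$$

*The scales decrease.* We show that $\rho_{j+1}\le\rho_j/2$ whenever $\rho_{j+1}$ is defined. Let $q\in S$ and $l=\|q-p_{j+1}\|$.

If $\|q-p_j\|\le3N\rho_j$, the stopping condition and (A.3) give $\operatorname{dist}(q-p_{j+1},W_{j+1})\le\kappa\rho_j/4$. Such a point can be unexplained at stage $j+1$ only if $l\le\rho_j/2$.

If $\|q-p_j\|>3N\rho_j$, then $q$ was not unexplained at stage $j$. Also $l>(3N-1)\rho_j\ge5N\rho_j/2$, since $N\ge2$. Therefore
$$\operatorname{dist}(q-p_{j+1},W_{j+1})<\kappa_j(l+\rho_j)+\frac{\kappa\rho_j}8\le\Big(\kappa_j+\frac{9\kappa}{20N}\Big)l<\kappa_{j+1}l,$$
so $q$ is not unexplained at stage $j+1$. This proves the claim.

*The number of measurements.* Suppose that an $N$th functional is selected, in stage $J$. If the $i$th selected functional is $q-p_j$, put $g_i=(q-p_j)/\rho_j$. By (A.3) and the decrease of the scales, $\|p_j-p_J\|\le2\rho_j$. Apply Lemma A.1 at $p_J$ to both $q$ and $p_j$. Together with (A.2), this gives
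$$\|g_i\|\le3N,\qquad\operatorname{dist}(g_i,V_{p_J})\le8\varepsilon(3N+4)\le40N\varepsilon .$$

By (A.2) and the Hahn–Banach theorem, there are norm-one functionals $\xi_i$ on $\mathcal E^*$ that vanish on $g_1,\dots,g_{i-1}$ and satisfy $\xi_i(g_i)>\kappa/8$. The $N\times N$ matrix $(\xi_i(g_l))$ is triangular, so its determinant exceeds $\{\gamma/(16N)\}^N$.

Its entries are bounded by $3N$, and it is entrywise within $40N\varepsilon$ of a matrix of rank at most $k$. Thus all its singular values are at most $3N^2$, and the smallest $N-k$ are at most $40N^2\varepsilon$. It follows that
$$\Big(\frac\gamma{16N}\Big)^N<(3N^2)^N(14\varepsilon)^{N-k},$$
which contradicts (3.1). ∎

### Proof of Theorem 3.2

**Lemma A.3.** *Let $0<\alpha\le1/2$ and $N\ge2$, and put*
$$\sigma=(\alpha/4)^N,\qquad\Delta=4\{(1-\alpha)/2\}^N.$$
*Consider the Lipschitz functions $h$ on $[-1,1]$ with $h(\pm1)=\pm\alpha$ and $\sigma\le h'\le1$. For any procedure making at most $N-1$ measurements, two of these functions produce the same answers and have zeros at distance $\Delta$.*

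*Proof.* Pad the procedure with zero functionals so that it makes exactly $N-1$ measurements. Set
$$r_j=\{(1-\alpha)/2\}^j,\qquad M_j=(\alpha/4)^j,\qquad c_j=\alpha r_jM_j .$$
For an interval $I$ of length $2r_j$, let $\mathcal C_j(I)$ consist of the Lipschitz functions on $I$ that rise from $-c_j$ to $c_j$ with slopes in $[\sigma,M_j]$.

For $0\le j\le N-1$, we construct an interval $I_j$ and an affine map $T_j$, continuous in the supremum norm, on the Lipschitz functions on $I_j$ with these end values. They will have two properties:

- for $h\in\mathcal C_j(I_j)$, the function $T_jh$ extends $h$ and belongs to $\mathcal C_0([-1,1])$;
- the first $j$ answers on $T_jh$ are the same for all $h\in\mathcal C_j(I_j)$.

Start with $I_0=[-1,1]$ and the identity map.

Given $I_j=[t-r_j,t+r_j]$ with $j\le N-2$, the next functional is determined. Let $\Lambda$ be the linear part of its composition with $T_j$. Put
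$$I^-=[t-(1-\alpha)r_j,\ t],\qquad I^+=[t,\ t+(1-\alpha)r_j].$$
Let $b^\pm$ be the maximum of $\Lambda\xi$ over 1-Lipschitz $\xi$ vanishing outside $I^\pm$. These maxima exist by the Arzelà–Ascoli theorem. Suppose $b^-\le b^+$, the other case being symmetric. Let $\xi$ attain $b^+$, and take $I_{j+1}=I^-$.

Extend $h\in\mathcal C_{j+1}(I^-)$ to a continuous function $\bar h$ on $I_j$ that is linear on each of the two remaining intervals and has end values $\mp c_j$. Then $\bar h=\bar h_0+\psi$, where $h_0$ is the linear member of $\mathcal C_{j+1}(I^-)$, and $\psi$ is $M_{j+1}$-Lipschitz and vanishes outside $I^-$. Define
$$\hat h=\bar h-(\Lambda\psi/b^+)\,\xi,$$
with no correction if $b^+=0$. The coefficient of $\xi$ has absolute value at most $M_{j+1}$, and $\Lambda(\hat h-\bar h_0)=0$.

Since $c_{j+1}\le c_j/2$, the slope of $\hat h$ lies in $[M_j/2,M_j]$ to the left of $I^-$. To the right of $I^-$ it lies in $[\alpha M_j/4,5\alpha M_j/4]$. Hence $\hat h\in\mathcal C_j(I_j)$. The map $h\mapsto\hat h$ is affine and continuous, so $T_{j+1}h=T_j\hat h$ completes the induction.

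Finally, let $j=N-1$ and let $t$ be the center of $I_j$. Take the two functions with end values $\mp c_j$ that are linear on each side of a zero at $t\pm(1-\alpha)r_j$. Their slopes are $M_j$ and $\alpha M_j/(2-\alpha)$, so both lie in $\mathcal C_j(I_j)$. Their images under $T_j$ prove the lemma. ∎

To prove the theorem, take $\nu=P_0$. Let $\mathcal E$ consist of the functions
$$\theta_h(x,a,r)=a(2r-1)h(x),\qquad r\in\{0,1\},$$
with $h$ Lipschitz and $\|\theta_h\|=\max\{\|h\|_\infty,\operatorname{Lip}h\}$. Its unit ball is compact in the supremum norm. For $\varepsilon\|\theta_h\|\le1/2$, the law with density $1+\varepsilon\theta_h$ relative to $P_0$ is the binary trial with $m=1/2$ and $\tau=\varepsilon h/2$.

Fix $N>k$ and $\alpha\in(0,1/2]$. Put $\gamma=\alpha\sigma\Delta/8$, and let $\varepsilon$ satisfy (3.1). Apply Lemma A.3 to the procedure of Theorem 3.1, run on $\varepsilon\theta_h$. We obtain two functions $h_1,h_2$ on which it returns the same $u$. This $u$ is a population minimizer in two trials with contrasts $\tau_i=\varepsilon\tilde h_i/2$, where $\tilde h_i-h_i$ has supremum norm and Lipschitz constant at most $\gamma$.

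Since $\Delta\le1$, we have $\gamma\le\sigma/16<\alpha$. Each $\tilde h_i$ therefore changes sign and has slopes in $[\sigma/2,2]$. Both trials belong to $\mathcal P_s$ with $s=\varepsilon\sigma/4$. Each zero has moved by at most $\gamma/\sigma=\alpha\Delta/8$, so the new zeros are at distance $\Delta'\ge(1-\alpha)\Delta$.

Between these zeros, $\tau_1$ and $\tau_2$ have opposite signs, so at every point $\mathcal D_u$ is wrong in one of the trials. The two misclassification rates sum to at least $\Delta'/2$. The two regrets sum to at least the integral of $\min(|\tau_1|,|\tau_2|)$ between the zeros, which is at least $s\Delta'^2/4$. Thus
$$\max_i\operatorname{Err}_{P_i}(\mathcal D_u)\ge(1-\alpha)^{N+1}2^{-N},\qquad\max_i\operatorname{Reg}_{P_i}(\mathcal D_u)\ge\frac{\varepsilon\sigma\Delta'^2}{32}.\tag{A.4}$$

For (b), take $N=k+1$ and $\alpha$ small. The resulting $s$ does not depend on the method.

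For (a), take $N=2k$ and $\alpha=1/2$. Then $\sigma=2^{-6k}$, $\Delta'\ge2^{1-4k}$ and $\gamma=2^{-10k-2}$. We may take $\varepsilon=2^{-20k-25}k^{-6}$. The regret in (A.4) is then at least $2^{-34k-28}k^{-6}\ge2^{-68k}$. ∎

### Proof of Theorem 3.3

We first build a criterion from finitely many hinge terms and then realize it by features. Rapidly decreasing weights and exact penalties, both standard devices in optimization, impose the order of the decisions.

*Step 1: approximate bisection suffices.* The nondecreasing 1-Lipschitz functions on $[-1,1]$ that have a zero form a compact set. The regret of a cutoff rule is continuous in $\tau$ and the cutoff. So is its misclassification rate on the closed subset where $\tau'\ge s$. By Section 2.3 and compactness, there is $\delta>0$ such that, for every $\delta$-accurate $u\in Q$, the cutoff $t_k(u)$ satisfies
$$\operatorname{Reg}\le\tfrac34\,4^{-k},\qquad\text{and}\qquad\operatorname{Err}\le2^{-k-1}+\eta/2\quad\text{if }\tau'\ge s.\tag{A.5}$$

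Let $c=\min(2s,4^{-k}/2)$. If $\tau(1)-\tau(-1)<c$, every rule has regret at most $4^{-k}$. We may therefore restrict attention to
$$\mathcal P'=\{P\in\mathcal P:\tau(1)-\tau(-1)\ge c\}.$$
This class contains $\mathcal P_s$, and its pairs $(m,\tau)$ form a compact set.

*Step 2: what hinge terms can represent.* Write $w=(w_0,u)$. A *design* is a finite sum
$$T_P(w)=\sum_ic_iH(x_i,\langle v_i,w\rangle),$$
where $c_i>0$, $x_i\in[-1,1]$ and $v_i\in\mathbb R^{k+1}$ do not depend on $P$. Call a function of $(P,u)\in\mathcal P\times Q$ *attainable* if it is a uniform limit of functions $T_P(1,u)-C_P$, with $C_P$ free of $u$. Positive combinations of attainable functions are attainable.

For $|z|\le1$ and $a=\pm1$, (2.1) gives
$$H(x,a(1-z))+H(x,a(2+z))=\mu_a(x)z^++5\mu_{-a}(x).$$
After rescaling, this shows that $\mu_a(x)\ell(u)^+$ is attainable for every affine $\ell$. On a compact interval, a convex function $\psi:\mathbb R\to\mathbb R$ is a uniform limit of constants plus sums of positive parts of affine functions. Hence $\mu_a(x)\psi(\ell(u))$ is attainable.

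*Step 3: one term for each decision.* Take a grid $\{x_l\}$ on $[-1,1]$ of mesh at most $\delta/32$, including the endpoints. Let $b_l$ be its piecewise linear hat functions, extended to have compact support in $\mathbb R$. Splitting $b_l$ into its positive and negative variations and integrating gives $b_l=\psi_l'-\chi_l'$. Here $\psi_l$ and $\chi_l$ are nonnegative and convex, with bounded Lipschitz derivatives. For $\beta>0$, define
$$G_j(u)=\frac1{2\beta}\sum_l\sum_{a=\pm1}\mu_a(x_l)\big\{\psi_l(t_{j-1}-a\beta u_j)+\chi_l(t_{j-1}+a\beta u_j)\big\}.\tag{A.6}$$
This function is attainable and depends only on $u_1,\dots,u_j$.

Since $\sum_aa\mu_a=2\tau$, Taylor expansion gives
$$G_j(u)=B_j(t_{j-1})-u_j\sum_l\tau(x_l)b_l(t_{j-1})+O(\beta)$$
uniformly on $\mathcal P\times Q$, where $B_j$ depends on $P$ and $\beta$ but not on $u_j$. The sum interpolates $\tau$ to within $\delta/32$. Fix $\beta$ so small that
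$$|G_j(u)-B_j(t_{j-1})+u_j\tau(t_{j-1})|\le\delta/8.\tag{A.7}$$

Let $O_j$ bound the oscillation of $G_j$ on $Q$, uniformly in $P$. Choose weights $\omega_j>0$ with $\sum_{i>j}\omega_iO_i\le\omega_j\delta/4$ for every $j$. Choose a design $T^{(1)}$ such that $T_P^{(1)}(1,u)$ is within $\min_j\omega_j\delta/8$ of $\sum_j\omega_jG_j(u)$, up to a constant depending on $P$.

Let $u$ minimize $T_P^{(1)}(1,\cdot)$ on $Q$, and replace $u_j$ by $\operatorname{sign}\tau(t_{j-1})$. The terms $G_i$ with $i<j$ do not change. By (A.7) and the choice of weights, the criterion decreases by at least
$$\omega_j\big\{|\tau(t_{j-1})|-u_j\tau(t_{j-1})-3\delta/4\big\}.$$
This quantity cannot be positive, so $u$ is $\delta$-accurate.

*Step 4: removing the constraints.* With $w_j=u_j$ for $j\ge1$, define the design
$$T_P(w)=T_P^{(1)}(w)+\Omega\{H(1,w_0)+H(-1,-w_0)\}+\Omega'\sum_{j=0}^k\{H(0,w_j)+H(0,-w_j)\}.$$
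For $|w_0|\le1$, the first brace equals a constant minus $2\{\tau(1)-\tau(-1)\}w_0$. Each brace in the sum equals $2m(0)\{2+(|w_j|-1)^+\}$.

Designs are globally Lipschitz in $w$, uniformly in $P$. Take $\Omega$ so large that $T_P$ is strictly decreasing in $w_0\in[-1,1]$ for all $P\in\mathcal P'$. Then take $\Omega'$ so large that $T_P$ grows at rate at least 1 in each $|w_j|$ beyond 1. For $P\in\mathcal P'$, the function $T_P$ is now coercive, and every minimizer has the form $(1,u)$ with $u\in Q$ $\delta$-accurate.

*Step 5: the features.* Write this final design as $\sum_ic_iH(x_i,\langle v_i,w\rangle)$. For small $\zeta>0$, choose intervals $J_i\subset[-1,1]$ of length $2\zeta c_i$ within distance $O(\zeta)$ of $x_i$. Keep them at least $\zeta$ from one another and from $\pm1$.

Set $\Phi_\zeta=v_i$ on $J_i$. At points at least $\zeta^2$ from every $J_i$, set
$$\Phi_\zeta(x)=\zeta^2(x,2^{-1},\dots,2^{-k}),$$
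and interpolate linearly in between. The coordinates are linearly independent because the $v_i$ include the unit vectors. Outside a set of length $O(\zeta)$,
$$f_w(x)=\zeta^2\{w_0x-t_k(u)\}.\tag{A.8}$$

The complement of the $J_i$ contributes $O(\zeta^2|w|)$ to $\mathcal R_\varphi(f_w)-\mathcal R_\varphi(0)$. By (C1), replacing $x$ by $x_i$ on $J_i$ causes an error of the same order. Hence, uniformly in $P$,
$$\zeta^{-1}\{\mathcal R_\varphi(f_w)-\mathcal R_\varphi(0)\}=T_P(w)-T_P(0)+O(\zeta|w|).\tag{A.9}$$

We claim that $\Phi=\Phi_\zeta$ and $b=\zeta^2$ work for small $\zeta$. Otherwise, there are $\zeta_n\to0$, trials $P_n\in\mathcal P'$ and $\zeta_n^2$-approximate minimizers $w_n$ violating one of the conclusions. Along a subsequence, $(m_n,\tau_n)$ converges uniformly to the pair of some $P\in\mathcal P'$. This $P$ lies in $\mathcal P_s$ if the $P_n$ do.

The convex functions in (A.9) then converge locally uniformly to the coercive function $T_P-T_P(0)$. So $w_n$ is bounded, and a subsequence converges to a minimizer $(1,u)$ of $T_P$. By (A.8), the rules converge in measure to $\operatorname{sign}\{x-t_k(u)\}$. Their regrets converge to its regret under $P$, and on $\mathcal P_s$ their misclassification rates converge too. This contradicts (A.5).

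The same argument applies on the hyperplane $w_0=1$, which contains all minimizers of $T_P$. ∎

### Proof of Theorem 3.6

Put $\tau=-\mu'$. The regret of dose $t$ is $|\int_{t^*}^t\tau|$, where $t^*$ is a zero of $\tau$. This is the same expression as the regret of the cutoff $t$.

For the lower bound, repeat the proof of Theorem 3.2(a) with
$$\theta_h(a,r)=-(2r-1)\int_0^ah(x)\,dx$$
and the same norm on $h$. The density $1+\varepsilon\theta_h$ gives $\mu(a)=1/2-\int_0^a\tau$ with $\tau=\varepsilon h/2$. We obtain two trials in $\mathcal Q$ with a common population minimizer. Both have $\tau'\ge\varepsilon\sigma/4$, and their optimal doses are $\Delta'$ apart. The selected dose is at least $\Delta'/2$ from one of them, so its regret there is at least $\varepsilon\sigma\Delta'^2/32\ge2^{-68k}$.

For the upper bound, take $\delta$ and the grid from Steps 1 and 3 above. Choose smooth probability densities $K_l$ supported in $(-1,1)$, within $\delta/32$ of $x_l$. In (A.6), replace $\mu_a(x_l)$ by
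$$\bar\mu_{a,l}=2\int_{-1}^1\mu(x)\{aK_l'(x)\}^+\,dx,\qquad a=\pm1 .$$
Integration by parts gives $(\bar\mu_{1,l}-\bar\mu_{-1,l})/2=\int\tau K_l$, which is within $\delta/32$ of $\tau(x_l)$. Thus (A.7) holds uniformly on $\mathcal Q$ for small $\beta$.

Choose the weights $\omega_j$ as before. Each $\bar\mu_{a,l}$ is the expectation of $R$ times a bounded nonnegative function of $A$. Therefore $\sum_j\omega_jG_j(u)=E\{R\,\ell(u,A)\}$ for some $\ell$ that is nonnegative, convex and globally Lipschitz in $u$.

Add a large multiple of $\sum_j(|u_j|-1)^+$ to $\ell$. Since $ER\ge1/4$, the criterion is then coercive and all its minimizers lie in $Q$. They are $\delta$-accurate by the argument of Step 3. By (A.5), the dose $t_k(u)$ has regret at most $4^{-k}$. ∎

### Proof of Proposition 3.7

Let $h=c_d'k^{-2/(d-1)}$, with $c_d'\le1/8$ sufficiently small. A cap of height $2h$ has angular radius of order $\sqrt h$. A packing of the sphere therefore gives unit vectors $v_1,\dots,v_{5k}$ for which the functions
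$$e_i(x)=(\langle v_i,x\rangle-1+2h)^+$$
have disjoint supports in the ball. Consider the binary trials with $m=1/2$ and $\tau_c=-h+\sum_ic_ie_i$.

Let $u$ be a population minimizer for $c=0$, and fix a subgradient selection as in (F1). The condition that this selection still has mean zero under $\tau_c$ consists of $k$ homogeneous linear equations in $c$. Let $\Pi$ be the orthogonal projection onto their solution space. Its trace is at least $4k$, so $\Pi_{ii}\ge4/5$ for some $i$.

Let $c$ be the $i$th column of $\Pi$ divided by $\Pi_{ii}$. Then
$$c_i=1,\qquad\sum_{l\ne i}c_l^2=\Pi_{ii}^{-1}-1\le1/4 .$$
Thus $\tau_c$ is 1-Lipschitz, takes values in $[-2h,h]$, and is positive exactly where $\langle v_i,x\rangle>1-h$. Both $\tau_0$ and $\tau_c$ define trials in the stated class, and by (F1) $u$ is a population minimizer in both.

On the cap $\{\langle v_i,x\rangle>1-h/2\}$, we have $\tau_0=-h$ and $\tau_c\ge h/2$. This cap has probability at least a constant multiple of $h^{(d+1)/2}$. In one of the two trials, $\mathcal D_u$ therefore has regret at least a constant multiple of $h^{(d+3)/2}$, which is of order $k^{-(d+3)/(d-1)}$. ∎
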